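# Derivative-Free Data-Driven Stabilization of Quasi-Analytic Infinite-Dimensional Linear Systems from Arbitrarily Short Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter-based data-driven stabilization is extended from plants of finite order to a class of multi-input multi-output plants of infinite order. The plant must be stabilizable and have a left factorization that is analytic, with suitable decay, in a known region $\operatorname{Re}s>-\varphi(\operatorname{Im}s)$, where $\varphi$ is even, Lipschitz, and nondecreasing on $[0,\infty)$. If $\int\varphi(\omega)(1+\omega^2)^{-1}d\omega=\infty$, one staircase experiment of any duration, from an unknown initial condition, is enough. A regularized regression and a linear matrix inequality (LMI) then return a finite-dimensional stabilizer for every sufficiently large filter order. The required order depends on the plant. It can be recognized from the data when a bound on a condition number of the plant is known. If the integral converges, no experiment of finite duration suffices to design a finite-dimensional linear time-invariant stabilizer for every plant in the class. One tuning covers all stabilizable and detectable parabolic systems with compact resolvent and bounded input and output operators.

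## I. Introduction

LMIs built from measured trajectories are by now a standard way to design controllers for unknown discrete-time systems [7], [8]. In continuous time, the same formulas call for derivatives of the measurements, which are rarely available.

Bosso, Borghesi, Iannelli, Notarstefano, and Teel [1] removed this requirement by means of filters that form a non-minimal realization of the plant. Their output-feedback result [1, Thm. 2] concerns minimal single-input single-output (SISO) plants of known order. It states that a rank condition on noise-free data makes an LMI feasible, and that each solution gives a stabilizer. The experiment may be arbitrarily short. Later work treats multi-input multi-output (MIMO) plants with uniform [2] and arbitrary [3] observability indices, other filter parameterizations [4], and noisy data [5], [6].

All these results rest on a differential equation of finite order, which plants governed by diffusion do not satisfy. In infinite dimensions, data-driven state feedback has been studied for discrete-time systems [9] and for parabolic equations [10]. Time analyticity is also a classical tool for proving that finite records determine parabolic coefficients [11]. Uniqueness alone does not provide a design, however. Extrapolation from a short record is ill posed, and a high-order fit may contain spurious unstable modes that no feedback can move.

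This paper determines how far beyond finite order a short experiment remains sufficient, within a scale of plant classes indexed by a region of analyticity.

- Under a quasi-analyticity condition on the region, Theorem 1 gives a finite-dimensional output-feedback stabilizer for every stabilizable MIMO plant in the class, once the filter order is large enough. No plant order or rank condition on the data is assumed, and small measurement errors are allowed.
- Theorem 2 shows that the condition is necessary. When it fails, no finite duration suffices.
- Corollary 1 gives exponential stabilization of parabolic systems with compact resolvent and bounded input and output operators, without knowledge of their sector or number of unstable modes.

To our knowledge, these results are new. They come with two restrictions relative to [1]: the input is prescribed, and certifying a particular controller requires a bound on a condition number in place of the order. No rate for the required filter order is proved.

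Several ingredients are borrowed. The controller structure and the auxiliary regressor for the initial condition come from [1]. The continuum of filters is a diffusive representation [12]. Lemma 4 adapts the principle, going back to Fejér's argument for extremal polynomials, that the extraneous zeros of a minimum-norm predictor are stable [13]. We also use Tikhonov regularization [14], classical arguments on the logarithmic integral [15], Ingham's product [16], and the parity obstruction to simultaneous stabilization [17].

Section II formulates the problem. Section III presents the algorithm and its guarantees, and Section IV proves the converse. Section V contains examples, and Section VI concludes.

*Notation:* $\mathbb C_+$ is the closed right half-plane, and $\|g\|_\infty$ is the supremum of the spectral norm of $g$ on $\mathbb C_+$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms, using the Frobenius norm for matrix values. A hat denotes the Laplace transform, and $\operatorname{He}X:=X+X^\top$.

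## II. Problem Statement and Preliminaries

Throughout, $\varphi:\mathbb R\to[1,\infty)$ is a known function that is even, 1-Lipschitz, and nondecreasing on $[0,\infty)$. Define
$$\Omega:=\{s:\operatorname{Re}s>-\varphi(\operatorname{Im}s)\},\qquad \Omega':=\{s:\operatorname{Re}s>-\varphi(\operatorname{Im}s)/4\}.$$
Let $\mathcal A$ be the set of analytic functions $g$ on $\Omega$ such that $g(\bar s)=\overline{g(s)}$ and $(1+|s|)^\beta g(s)$ is bounded for some $\beta>1/2$.

The plant has input $u\in\mathbb R^m$ and output $y\in\mathbb R^p$, related for large $\operatorname{Re}s$ by
$$D(s)\hat y(s)=N(s)\hat u(s)+h(s).\tag{1}$$
Here $h$ represents the initial condition, and $D$, $N$, $h$ are all unknown.

**Assumption 1.** The entries of $D-I_p$, $N$, and $h$ belong to $\mathcal A$, and $E:=[D\ \ {-N}]$ has rank $p$ on $\mathbb C_+$.

Since $E(s)\to[I_p\ \ 0]$ at infinity, the infimum $\mu$ of the smallest singular value of $E$ on $\mathbb C_+$ is positive.

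**Definition 1.** A real finite-dimensional controller $\dot x_c=A_cx_c+B_cy$, $u=C_cx_c$ *stabilizes* (1) if
$$\Delta(s):=\det\begin{bmatrix}D(s)&-N(s)C_c\\-B_c&sI-A_c\end{bmatrix}\neq0\qquad\forall s\in\mathbb C_+.\tag{2}$$

The rank requirement in Assumption 1 is clearly necessary for (2). For the state-space plants of Section V, (2) implies exponential stability of the closed loop.

Fix any $T>0$, let $\tau:=T/(m+1)$, and apply the staircase input
$$u_j(t)=\begin{cases}0,&t<j\tau,\\1,&t\ge j\tau,\end{cases}\qquad j=1,\dots,m.\tag{3}$$
Set $Y(t):=\int_0^ty$ and $U(t):=\int_0^tu$. The dataset consists of $U$ and a real, possibly inexact, record $\tilde Y$ of $Y$ on $[0,T]$. We seek a stabilizer computed from this dataset.

The decisive property is the *quasi-analyticity condition*
$$\int_{\mathbb R}\frac{\varphi(\omega)}{1+\omega^2}\,d\omega=\infty.\tag{4}$$
It holds for $\varphi_0(\omega):=1+|\omega|/\log(e+|\omega|)$, and it fails if the logarithm is squared.

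We use three classical facts; see [18] for the first two and [19] for the third.

- **(F1)** If $g\not\equiv0$ is bounded and analytic on a connected neighborhood of $\mathbb C_+$, then $\int\log|g(i\omega)|(1+\omega^2)^{-1}d\omega>-\infty$.
- **(F2)** Let $\mathcal A_0$ be the algebra of functions analytic in $\operatorname{Re}s>0$ and continuous on $\mathbb C_+\cup\{\infty\}$. Polynomials in $1/(s+1)$ are dense in $\mathcal A_0$. If $g_1,\dots,g_k\in\mathcal A_0$ have no common zero in $\mathbb C_+\cup\{\infty\}$, then $\sum g_jv_j=1$ for some $v_j\in\mathcal A_0$.
- **(F3)** For real matrices, $\mathsf A$ is Hurwitz and $\|\mathsf D+\mathsf C(sI-\mathsf A)^{-1}\mathsf B\|_\infty<\rho$ if and only if some $\mathsf P\succ0$ satisfies
$$\begin{bmatrix}\operatorname{He}(\mathsf A\mathsf P)&\mathsf B&\mathsf P\mathsf C^\top\\ \mathsf B^\top&-\rho I&\mathsf D^\top\\ \mathsf C\mathsf P&\mathsf D&-\rho I\end{bmatrix}\prec0.$$

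The following uniqueness property explains the role of (4).

**Lemma 1.** Let (4) hold, and let $g$ be bounded and analytic on $\Omega'$. If $g(\sigma)=O(e^{-a\sigma})$ as $\sigma\to+\infty$ for some $a>0$, then $g\equiv0$.

*Proof.* Normalize so that $|g|\le1$. The function $e^{as}g(s)$ has exponential type on $\mathbb C_+$. It is bounded on the positive real axis and bounded by 1 on the imaginary axis. The Phragmén–Lindelöf principle, applied to each quadrant and then to the half-plane, gives $|g(s)|\le e^{-a\operatorname{Re}s}$ on $\mathbb C_+$.

On the closed disc with center $i\omega$ and radius $\varphi(\omega)/6$ we have $\varphi(\operatorname{Im}s)\ge5\varphi(\omega)/6$, so this disc lies in $\Omega'$. Since $\log|g|$ is subharmonic and nonpositive,
$$\log|g(i\omega)|\le-\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{a\varphi(\omega)}6\cos t\,dt=-\frac{a\varphi(\omega)}{6\pi}.$$
The claim follows from (4) and (F1). ∎

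## III. Data-Driven Control from Short Input-Output Records

We first realize the plant with a continuum of filters, and then discretize that realization.

### A. Non-Minimal System Realization

Let $r:=p+m+1$ and
$$w:=\operatorname{col}(Y,U,1),\qquad M:=[D\ \ {-N}\ \ {-h}],\qquad M_\infty:=[I_p\ \ 0],\qquad J:=\begin{bmatrix}I_{p+m}\\0\end{bmatrix},$$
where $M_\infty$ has $r$ columns and $J$ has $r$ rows. For the analysis, continue (3) for all $t\ge0$. Then $M\hat w=0$ and $E=MJ$.

Define
$$z(\omega):=-\tfrac12\varphi(\omega)+i\omega,\qquad f_s(\omega):=\frac1{s-z(\omega)}.$$
For $s\in\Omega'$ and $x:=|\omega-\operatorname{Im}s|$, the Lipschitz property gives $\operatorname{Re}(s-z(\omega))\ge(1-x)/4$. As $|\operatorname{Im}(s-z(\omega))|=x$, it follows that $|f_s(\omega)|\le6/(1+x)$. Hence, for $\vartheta$ in the Hilbert space $\mathcal H:=L^2(\mathbb R;\mathbb C^{1\times r})$, the function
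$$(\mathcal C\vartheta)(s):=\int_{\mathbb R}\vartheta(\omega)f_s(\omega)\,d\omega$$
is bounded and analytic on $\Omega'$.

For $s\in\mathbb C_+$ we have $|f_s(\omega)|^2\le(\varphi(\omega)^2/4+x^2)^{-1}$. Therefore, for $q>0$,
$$\|f_s\|^2\le2\pi,\qquad \int_{|\omega|>q}|f_s(\omega)|^2d\omega\le\frac{2\pi}{\varphi(q)}.\tag{5}$$
Under (4), $\varphi$ is unbounded, so (5) shows that $\|f_s\|\to0$ as $s\to\infty$ in $\mathbb C_+$. In that case $\mathcal C\vartheta$ vanishes at infinity in $\mathbb C_+$. Since $s\mapsto f_s$ is continuous, we also obtain that
$$\{f_s:s\in\mathbb C_+\}\ \text{is relatively compact in }L^2(\mathbb R).\tag{6}$$

Let $\mathcal T\vartheta\in L^2(0,T)$ be the response on $[0,T]$ of the causal filter $\mathcal C\vartheta$, initially at rest, to the input $w$. The operators $\mathcal C$ and $\mathcal T$ act on matrices row by row.

**Lemma 2.** Under Assumption 1, the rows of
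$$\theta^\star(\omega):=\frac{z'(\omega)}{2\pi i}\big(M_\infty-M(z(\omega))\big)$$
belong to $\mathcal H$. Moreover, $\mathcal C\theta^\star=M_\infty-M$ on $\Omega'$, and $\mathcal T\theta^\star=Y$.

*Proof.* The derivative $z'$ is bounded and $\beta>1/2$, so $\theta^\star$ is square integrable. Apply Cauchy's formula to $M_\infty-M$ on the region to the right of the curve $z(\mathbb R)$, truncated by $|\operatorname{Im}s|<k$ and $\operatorname{Re}s<k$. The three added sides contribute $O(k^{-\beta})$. Letting $k\to\infty$ gives the first identity, and $M\hat w=0$ gives the second. ∎

Thus the filters $\dot\zeta_\omega=z(\omega)\zeta_\omega+w$ realize the plant, with all the uncertainty in the output map $\theta^\star$. We define the *condition number*
$$\kappa:=R/\mu,\qquad R:=\max\{1,\|\theta^\star\|\},$$
which depends on both the plant and its initial condition.

The next lemma shows that every relation satisfied by the short record is a consequence of (1).

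**Lemma 3.** Let Assumption 1 and (4) hold. Suppose that $\mathcal T\vartheta=\xi Y$ for some $\vartheta\in\mathcal H$ and $\xi\in\mathbb C^{1\times p}$. Then $\xi M_\infty-\mathcal C\vartheta=WM$ on $\mathbb C_+$, for a row $W$ that is analytic near every point of $\mathbb C_+$.

*Proof.* Write $e:=\xi M_\infty-\mathcal C\vartheta=[e_y\ \ e_u\ \ e_0]$, and set
$$[a_1\ \cdots\ a_m\ \ a_0]:=e_y\operatorname{adj}(D)[N\ \ h]+\det(D)[e_u\ \ e_0].$$
Each $a_j$ is bounded and analytic on $\Omega'$. By (1) and (3),
$$s\det(D)\,e\hat w=a_0+\frac1s\sum_{j=1}^m\exp(-j\tau s)\,a_j.$$
The function $e\hat w$ is the Laplace transform of a signal that vanishes on $[0,T]$ and belongs to an exponentially weighted $L^2$ space. The left side is therefore $O(\sigma\exp(-T\sigma))$ as $s=\sigma\to+\infty$.

Suppose that $j\in\{0,\dots,m\}$ is the first index with $a_j\not\equiv0$. Since $T-j\tau\ge\tau$, we get $a_j(\sigma)=O(\sigma\exp(-\tau\sigma))$. This contradicts Lemma 1.

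Hence all $a_j$ vanish, which means that $e=WM$ with $W:=e_yD^{-1}$ meromorphic on $\Omega'$. Near each point of $\mathbb C_+$, the matrix $E$ has an analytic right inverse. The identity $WE=eJ$ then shows that $W$ has no pole there. ∎

A solution of $\mathcal T\theta=Y$ may still describe a model that cannot be stabilized, because the multiplier may be singular in $\mathbb C_+$. The solution of least norm never has this defect.

**Lemma 4.** Let Assumption 1 and (4) hold, and let $\theta^\dagger$ be the minimum-norm solution of $\mathcal T\theta=Y$. Then
$$E^\dagger:=(M_\infty-\mathcal C\theta^\dagger)J=WE,$$
where $W(s)\in\mathbb C^{p\times p}$ is invertible for all $s\in\mathbb C_+$.

*Proof.* Lemma 2 shows that $\theta^\dagger$ exists, and its rows are orthogonal to $\ker\mathcal T$. Lemma 3 gives $M_\infty-\mathcal C\theta^\dagger=WM$.

Suppose that $\xi W(s_0)=0$ with $s_0\in\mathbb C_+$. Put $\vartheta:=\xi\theta^\dagger$ and $e:=\xi M_\infty-\mathcal C\vartheta=\xi WM$. Since $e(s_0)=0$,
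$$\frac{e(s)}{s-s_0}=\frac{e(s)-e(s_0)}{s-s_0}=\int\vartheta f_{s_0}f_s\,d\omega=\mathcal C(\vartheta f_{s_0})(s).$$
Here $\vartheta f_{s_0}\in\mathcal H$ because $|f_{s_0}|\le2$. From $e\hat w=0$ we obtain $\vartheta f_{s_0}\in\ker\mathcal T$. Orthogonality then yields
$$\int|\vartheta(\omega)|^2f_{s_0}(\omega)\,d\omega=0.$$
But $\operatorname{Re}f_{s_0}>0$ everywhere, so $\vartheta=0$. Thus $0=e(s_0)=\xi M_\infty$, and $\xi=0$. ∎

By uniqueness, $\theta^\dagger(-\omega)=\overline{\theta^\dagger(\omega)}$, so $E^\dagger$ is real on the real axis. Also $E^\dagger(\infty)=[I_p\ \ 0]$, so its smallest singular value is bounded away from zero on $\mathbb C_+$.

### B. Controller Design

---

**Algorithm 1: Controller Design from a Short Record**

**Initialization.** Form $\tilde w:=\operatorname{col}(\tilde Y,U,1)$ on $[0,T]$. Choose an integer $q\ge1$, and set
$$\eta_q:=\left(\frac{8\pi}{q^2}+\frac{2\pi}{\varphi(q)}\right)^{1/2}.$$
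For $k=1,\dots,q^2$, let $\omega_k:=(k-\frac12)/q$. Define the filter of order $2q^2$ by
$$\Lambda:=\operatorname{diag}_k\begin{bmatrix}-\varphi(\omega_k)/2&-\omega_k\\ \omega_k&-\varphi(\omega_k)/2\end{bmatrix},\qquad \ell:=\sqrt{2/q}\,\operatorname{col}(1,0,\dots,1,0).$$
Set $F:=I_{p+m}\otimes\Lambda$ and $[L\ \ G]:=I_{p+m}\otimes\ell$, where $L$ has $p$ columns.

**Data processing.** Simulate $\dot\zeta=(I_r\otimes\Lambda)\zeta+(I_r\otimes\ell)\tilde w$ from $\zeta(0)=0$, and compute
$$Z:=\int_0^T\zeta\zeta^\top dt,\qquad \Theta:=\Big(\int_0^T\tilde Y\zeta^\top dt\Big)(Z+\eta_qI)^{-1}.\tag{7}$$
Let $H$ consist of the first $2q^2(p+m)$ columns of $\Theta$.

**Gain computation.** Find $P\succ0$, $Q$, and $\rho$ such that
$$\begin{bmatrix}\operatorname{He}\big((F+LH)P+GQ\big)&L&PH^\top&Q^\top\\ L^\top&-\rho I_p&I_p&0\\ HP&I_p&-\rho I_p&0\\ Q&0&0&-\rho I_m\end{bmatrix}\prec0,\tag{8}$$
with $\rho$ at most twice its infimum over the feasible set. Set $K:=QP^{-1}$.

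**Deployment.** With arbitrary $\zeta_c(0)$, apply
$$\dot\zeta_c=F\zeta_c+Ly+Gu,\qquad u=K\zeta_c.\tag{9}$$

---

The algorithm has three components:

- The filters are a midpoint discretization of the realization in Lemma 2.
- The regression (7) approximates the particular realization singled out by Lemma 4.
- The LMI stabilizes the fitted model and bounds its sensitivity to errors in the output equation.

To make this precise, let $f_s^q(\omega):=f_s(\pm\omega_k)$ on the interval of length $1/q$ centered at $\pm\omega_k$, and let $f^q_s(\omega):=0$ for $|\omega|>q$. Define $\mathcal C_q$ and $\mathcal T_q$ as before, with $f^q_s$ and $\tilde w$ in place of $f_s$ and $w$.

On each of these intervals, $z$ differs from its midpoint value by less than $1/q$. For $s\in\mathbb C_+$, this gives $|f_s-f_s^q|\le2|f_s|/q$ there. Hence $\|f_s-f^q_s\|\le\eta_q$ by (5). If $\|\tilde Y-Y\|\le\eta_q$, it follows that
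$$\|(\mathcal C_q-\mathcal C)\vartheta\|_\infty\le\eta_q\|\vartheta\|,\qquad \|(\mathcal T_q-\mathcal T)\vartheta\|\le\eta_q\big(\|\tilde w\|+\sqrt{2\pi}\big)\|\vartheta\|.\tag{10}$$

Both $\mathcal C_q\vartheta$ and $\mathcal T_q\vartheta$ depend only on the orthogonal projection of $\vartheta$ onto the step functions on these intervals. Parameterize each component of such a function by its values $\sqrt{q/2}\,(\gamma_{k1}\mp i\gamma_{k2})$ around $\pm\omega_k$, and collect the coefficients in a row $\gamma$. Direct computation gives
$$\|\vartheta\|=|\gamma|,\qquad \mathcal C_q\vartheta=\gamma\Phi,\qquad \mathcal T_q\vartheta=\gamma\zeta,\qquad \Phi(s):=I_r\otimes(sI-\Lambda)^{-1}\ell.$$
Consequently, $\Theta$ is the coefficient matrix of the minimizer $\theta_q$ of
$$\mathcal J(\theta):=\|\mathcal T_q\theta-\tilde Y\|^2+\eta_q\|\theta\|^2.$$
Moreover, for any bounded matrix function $X$ on $\mathbb C_+$ with $r$ rows,
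$$\|(Z+\eta_qI)^{-1/2}\Phi X\|_\infty=\sup\big\{\|(\mathcal C_q\vartheta)X\|_\infty:\ \|\mathcal T_q\vartheta\|^2+\eta_q\|\vartheta\|^2\le1\big\}.\tag{11}$$

The fitted model, with an error $d$ in its output equation, is
$$\dot\zeta_c=F\zeta_c+Ly+Gu,\qquad y=H\zeta_c+d.\tag{12}$$
Its transfer relation is $E_q\operatorname{col}(\hat y,\hat u)=\hat d$, where $E_q:=(M_\infty-\Theta\Phi)J$. For any solution of (8), fact (F3) shows that $A_K:=F+LH+GK$ is Hurwitz. It also shows that the closed-loop map from $d$ to $(y,u)$,
$$S(s):=\operatorname{col}(I_p,0)+\operatorname{col}(H,K)(sI-A_K)^{-1}L,$$
satisfies $1\le\|S\|_\infty<\rho$. In particular, the infimum of $\rho$ is positive. By construction $E_qS=I_p$, so $\Pi:=I_{p+m}-SE_q$ satisfies $E_q\Pi=0$.

Finally, define the index
$$c_q:=b_q\|(Z+\eta_qI)^{-1/2}\Phi J\Pi\|_\infty+\eta_q\|\Pi\|_\infty,\qquad b_q^2:=\eta_q+\eta_q^2(\|\tilde w\|+4)^2.\tag{13}$$
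It is computed from the data through the norms of two stable rational matrices.

**Theorem 1.** Let Assumption 1 hold, let $T>0$, and apply the input (3). Run Algorithm 1 on any record with $\|\tilde Y-Y\|\le\eta_q$. Then:

1. If (4) holds, the LMI (8) is feasible for all sufficiently large $q$, and $c_q\to0$ as $q\to\infty$. Both statements are uniform over the admissible records and over the solutions allowed by the algorithm.
2. For any $q$ and any solution of (8) with $c_q<1/\kappa$, the controller (9) stabilizes the plant (1).

Consequently, under (4) there is $q^\star$, depending on the plant, its initial condition, $\varphi$, and $T$, such that Algorithm 1 returns a stabilizer for every $q\ge q^\star$.

*Proof of 1).* Fix any sequence $q\to\infty$, with any admissible records. Uniformity will follow because these choices, and the choice of solutions below, are arbitrary. By (4), $\eta_q\to0$. Thus $\|\tilde w\|$ is bounded, and $\mathcal T_q\to\mathcal T$ in operator norm by (10).

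*Convergence of the model.* By (10),
$$\mathcal J(\theta_q)\le\mathcal J(\theta^\dagger)=\eta_q\|\theta^\dagger\|^2+O(\eta_q^2).$$
Hence $\limsup\|\theta_q\|\le\|\theta^\dagger\|$ and $\mathcal T\theta_q\to Y$. Every weak limit point of $\theta_q$ is therefore $\theta^\dagger$, and the norm bound makes the convergence strong. With (5) and (10), this gives
$$\|E_q-E^\dagger\|_\infty\to0.\tag{14}$$

*Feasibility with bounded $\rho$.* By Lemma 4, the $p\times p$ minors of $E^\dagger$ have no common zero in $\mathbb C_+\cup\{\infty\}$. Combine the adjugates of the corresponding submatrices using the coefficients from (F2). This gives a right inverse $\operatorname{col}(V_y,V_u)$ of $E^\dagger$ over $\mathcal A_0$. Averaging it with its conjugate reflection makes it real, and necessarily $V_y(\infty)=I_p$.

The last $m$ columns of $E^\dagger$ vanish at infinity. Replacing $V_u$ by $V_u/(1+\epsilon s)$ therefore changes the product with $E^\dagger$ arbitrarily little when $\epsilon>0$ is small. By the density statement in (F2), there is a real rational matrix
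$$V=\operatorname{col}(I_p,0)+\operatorname{col}(C_y,C_u)(sI-A_v)^{-1}B_v,\qquad A_v\text{ Hurwitz},$$
with $\|E^\dagger V-I\|_\infty\le1/4$. For large $q$, (14) gives $\|E_qV-I\|_\infty\le1/2$.

Connect (12) to the auxiliary controller
$$\dot x_v=A_vx_v+B_vv,\qquad v:=y-C_yx_v,\qquad u=C_ux_v.$$
An eigenvector of this loop with eigenvalue $s\in\mathbb C_+$ would satisfy $\operatorname{col}(y,u)=V(s)v$ and $E_q(s)V(s)v=0$. This forces $v=0$, then $x_v=0$ and $\zeta_c=0$. So the loop is Hurwitz.

Its map from $d$ to $(y,u)$ is $V(E_qV)^{-1}$, whose norm is at most $2\|V\|_\infty$. Apply (F3) with $\rho=3\|V\|_\infty$, and delete the rows and columns belonging to $x_v$. What remains is (8), with $P=\mathsf P_{11}$ and $Q=C_u\mathsf P_{21}$.

Hence (8) is feasible, and every solution allowed by the algorithm has $\rho\le6\|V\|_\infty$. In particular, $\|\Pi\|_\infty$ stays bounded.

*Convergence of the index.* We have $\eta_q\|\Pi\|_\infty\to0$ and $b_q^2/\eta_q\to1$. By (11), it remains to prove that $\|(\mathcal C_q\vartheta_q)J\Pi\|_\infty\to0$ whenever
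$$\|\mathcal T_q\vartheta_q\|^2+\eta_q\|\vartheta_q\|^2\le\eta_q.$$
Every subsequence has a further subsequence along which $\vartheta_q$ converges weakly to some $\vartheta$, and $\mathcal T\vartheta=0$. Along it, $\mathcal C_q\vartheta_q\to\mathcal C\vartheta$ uniformly on $\mathbb C_+$, by (6) and (10).

Lemma 3 with $\xi=0$ and Lemma 4 give $(\mathcal C\vartheta)J=W_0E^\dagger$ for some row $W_0$. This row is bounded on $\mathbb C_+$, because the smallest singular value of $E^\dagger$ is bounded away from zero. Therefore, by (14),
$$(\mathcal C\vartheta)J\Pi=W_0(E^\dagger-E_q)\Pi\to0$$
uniformly on $\mathbb C_+$, as required.

*Proof of 2).* Suppose that (2) fails at $s_0\in\mathbb C_+$. Then some $(y,\zeta_c)\ne0$ satisfies
$$D(s_0)y=N(s_0)K\zeta_c,\qquad (s_0I-F-GK)\zeta_c=Ly.$$
With $d:=y-H\zeta_c$, we have $(s_0I-A_K)\zeta_c=Ld$. Since $A_K$ is Hurwitz, $d\ne0$ and $\operatorname{col}(y,K\zeta_c)=S(s_0)d$. The square matrix $E(s_0)S(s_0)$ is thus singular.

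Let $\xi$ be a unit row with $\xi E(s_0)S(s_0)=0$, and put $\vartheta:=\xi(\theta_q-\theta^\star)$. At $s_0$, Lemma 2 and $E_q\Pi=0$ give
$$\xi E=\xi E\Pi=\xi(E-E_q)\Pi=(\mathcal C_q\vartheta)J\Pi+\big((\mathcal C_q-\mathcal C)\xi\theta^\star\big)J\Pi.\tag{15}$$
By (10), $\|\mathcal T_q\theta^\star-\tilde Y\|\le\eta_qR(\|\tilde w\|+4)$. Since $\theta_q$ minimizes the quadratic functional $\mathcal J$,
$$\|\mathcal T_q\vartheta\|^2+\eta_q\|\vartheta\|^2\le\mathcal J(\theta^\star)-\mathcal J(\theta_q)\le b_q^2R^2.$$
Applying (11) and (10) to the two terms of (15) yields $\mu\le|\xi E(s_0)|\le Rc_q$. This contradicts $c_q<1/\kappa$. ∎

**Remark 1.** Suppose that (4) holds, the record is exact, and an upper bound $\bar\kappa\ge\kappa$ is known. Increasing $q$ until $c_q<1/\bar\kappa$ then terminates with a certified stabilizer, however loose the bound is. Item 2 itself uses neither (4) nor the particular input (3).

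## IV. Necessity of the Quasi-Analyticity Condition

When (4) fails, the obstruction concerns every experiment and every design method.

**Theorem 2.** Suppose that the integral in (4) is finite. For every $T>0$, there are two SISO plants satisfying Assumption 1, with $h=0$, such that:

1. For every input, their outputs coincide on $[0,T]$.
2. No controller of the form in Definition 1 stabilizes both.

*Proof.* Let $\nu_k:=\inf\{\omega\ge0:(T+1)\varphi(\omega)\ge k\}$, and omit the indices with $\nu_k=\infty$. For an integer $k_0$, let $n(\omega)$ count the indices $k\ge k_0$ with $\nu_k\le\omega$. Then
$$(T+1)\varphi(\omega)-k_0\le n(\omega)\le(T+1)\varphi(\omega).$$
Since $\sum_{k\ge k_0}1/\nu_k=\int_{\nu_{k_0}}^\infty n(\omega)\omega^{-2}d\omega$, we can take $k_0$ so large that $a_k:=2e/\nu_k$ satisfies $\sum_{k\ge k_0}a_k\le1$. Define the entire function
$$b(s):=e^{-Ts}\prod_{k\ge k_0}\frac{1-e^{-a_ks}}{a_ks}.$$

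Let $x:=\max\{0,-\operatorname{Re}s\}$. The $k$th factor equals $\int_0^1e^{-a_kst}dt$, so its modulus is at most $e^{a_kx}$. When $|s|\ge\nu_k$, it is also at most $2e^{a_kx}/(a_k|s|)\le e^{a_kx-1}$. On $\Omega$ we have $x\le\varphi(|s|)$, and so
$$|b(s)|\le e^{(T+1)x-n(|s|)}\le e^{k_0}.$$
Moreover, $b(1)>0$, and $|e^{Ts}b(s)|\le1$ on $\mathbb C_+$.

With $\lambda:=\varphi(0)+1$, consider the two plants given by
$$D=\frac{s-1}{s+\lambda},\qquad N_1=\frac1{s+\lambda},\qquad N_2=\frac{1-2b(s)/b(1)}{s+\lambda}.$$
The only zero of $D$ is $s=1$, where $N_2(1)=-N_1(1)\ne0$. Both plants therefore satisfy Assumption 1. Their transfer functions differ by $e^{-Ts}$ times a causal transfer function, which proves item 1.

For any controller, the determinants in (2) are
$$\Delta_j=D\det(sI-A_c)-N_jC_c\operatorname{adj}(sI-A_c)B_c,\qquad j=1,2.$$
They are real on $[1,\infty)$ and positive for large $s$. Since $\Delta_2(1)=-\Delta_1(1)$, at least one of them vanishes in $[1,\infty)$. ∎

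Theorems 1 and 2 give a dichotomy. For each admissible $\varphi$, either every duration $T>0$ suffices for the whole class, or no finite duration does.

**Remark 2.** Under (4), the value $q^\star$ cannot be independent of the plant. The same sign argument shows that no controller stabilizes both plants $\pm\epsilon/(s-1)$. For fixed $q$ and small $\epsilon$, the record $\tilde Y=0$ is admissible for both. Thus some prior information, such as a bound on $\kappa$, is needed for any certificate that tolerates errors.

## V. Examples

The examples are analytical, and no simulations are reported.

### A. Parabolic Systems

Consider
$$\dot x=Ax+Bu,\qquad y=Cx\tag{16}$$
on a real Banach space $\mathcal X$, complexified where needed.

**Assumption 2.** The operator $A$ has compact resolvent and generates a strongly continuous analytic semigroup, and $B$ and $C$ are bounded. For all $s\in\mathbb C_+$,
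$$\operatorname{ran}(sI-A)+\operatorname{ran}B=\mathcal X,\qquad \ker(sI-A)\cap\ker C=\{0\}.$$

This includes every stabilizable and detectable plant of finite order.

**Corollary 1.** Let Assumption 2 hold, and take $\varphi=\varphi_0$. For every $x(0)$ and $T>0$ there is $q^\star$ with the following property. For all $q\ge q^\star$ and all records of the experiment (3) with $\|\tilde Y-Y\|\le\eta_q$, Algorithm 1 returns a controller that makes the interconnection of (16) and (9) exponentially stable.

*Proof.* The resolvent of $A$ is $O(1/|s|)$ at infinity in a sector $|\arg(s-a)|<\pi/2+\epsilon$. Since $\varphi_0(\omega)=o(|\omega|)$, only a bounded part of $\overline\Omega$ lies outside this sector. Hence $\overline\Omega$ contains finitely many eigenvalues of $A$.

The spectral projection for these eigenvalues splits (16) into a finite-dimensional part and a part $(A_2,B_2,C_2)$ whose resolvent is analytic and $O(1/(1+|s|))$ on $\Omega$. Factor out the unobservable subspace of the finite-dimensional part. The resulting system $(A_1,B_1,C_1)$ is observable and stabilizable.

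Choose $L_1$ so that $A_1-L_1C_1$ has no eigenvalue in $\overline\Omega$, and put $\Psi:=C_1(sI-A_1+L_1C_1)^{-1}$. Then $D:=I-\Psi L_1$ satisfies $DC_1=\Psi(sI-A_1)$. Thus (1) holds with
$$[N\ \ h]:=\Psi[B_1\ \ x_1(0)]+DC_2(sI-A_2)^{-1}[B_2\ \ x_2(0)],$$
and the required entries belong to $\mathcal A$.

If $\xi E(s)=0$ with $s\in\mathbb C_+$, then $\xi\Psi[sI-A_1\ \ B_1]=0$. Stabilizability gives $\xi\Psi=0$, and so $\xi=\xi D+\xi\Psi L_1=0$. Assumption 1 therefore holds, and Theorem 1 yields (2) for $q\ge q^\star$.

The closed-loop generator is a bounded perturbation of $\operatorname{diag}(A,F+GK)$. It thus has compact resolvent and generates an analytic semigroup, which is exponentially stable if there is no eigenvalue in $\mathbb C_+$ [20].

An eigenvector $(x,\zeta_c)$ with eigenvalue $s\in\mathbb C_+$ would satisfy $D(s)y=N(s)u$, by the identities above. By (2), $y=0$ and $\zeta_c=0$. Then $(sI-A)x=0$ and $Cx=0$, so $x=0$. No such eigenvector exists. ∎

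**Remark 3.** For plants of finite order, the certificate-free conclusion of [1, Thm. 2] is retained; we record this only for comparison. Suppose that $\dim\mathcal X\le2q^2$, the record is exact, and the inverse in (7) is replaced by the pseudoinverse of $Z$.

A complex output injection assigns distinct eigenvalues of $\Lambda$ to the observable part of the plant. As in the preceding proof, this shows that $\mathcal T_q\theta=Y$ is solvable, and $\Theta$ is its minimum-norm solution. The proofs of Lemmas 3 and 4 apply with $\mathcal C_q$ in place of $\mathcal C$, giving $E_q=WE$ with $W$ invertible on $\mathbb C_+$. The feasibility step of Theorem 1 then applies to $E_q$. Every solution of (8) stabilizes, because $ES=W^{-1}$.

### B. A Reaction-Diffusion Equation

For unknown real $a,b\in C[0,1]$, consider
$$\partial_tx=\partial_\varsigma^2x+a(\varsigma)x+b(\varsigma)u,\qquad \partial_\varsigma x(t,0)=\partial_\varsigma x(t,1)=0,\qquad y(t)=x(t,0).$$
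On $\mathcal X=C[0,1]$, the semigroup is analytic, the resolvent is compact, and the point measurement is bounded. No eigenfunction $\psi$ vanishes at $\varsigma=0$, because $\psi'(0)=0$.

By the Fredholm alternative, Assumption 2 holds exactly when $\int_0^1b\psi\neq0$ for each eigenfunction with nonnegative eigenvalue. This condition is also necessary for stabilization.

If $\int_0^1b\psi\ne0$ for infinitely many eigenfunctions, the transfer function has infinitely many poles, so the finite-order hypotheses of [1]–[6] fail. Corollary 1 still yields a finite-dimensional stabilizer for every stabilizable choice of $a$ and $b$. It uses one input step, observed at one point for an arbitrarily short time, from any continuous initial profile.

## VI. Conclusion

Within the classes considered here, derivative-free stabilization from an arbitrarily short experiment is possible exactly when the quasi-analyticity condition (4) holds. Under this condition, a regularized filter regression approaches a stabilizable realization, an LMI provides the controller, and a computable index certifies it given a bound on the condition number.

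The result is qualitative in the filter order, which may be very large for short experiments. Rates for $q^\star$, more economical discretizations, and plants with delays of known maximal length remain open.
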